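# On the Functional Forms That Permit Simultaneous Adjustment for Unit and Time Confounders in Panels of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Imai and Kim (2021) argue that two-way fixed effects regression removes unit and time confounders together only by assuming additivity. We determine what any method must assume. Let the mean untreated outcome be $g(U_i,V_t)$, let the confounders have an unrestricted distribution, let observations be independent given the confounders, and let the panel have any fixed size. For continuous $g$ on connected spaces, the average effect on the treated is identified in some design if and only if $g$ is additive. For such $g$, a contrast whose weights on the effects never all vanish exists if and only if $g$ is additive under the canonical link of a quadratic variance function. A constant effect requires far less. For analytic $g$, it is identified in some design if and only if $g$ is a ratio of two factor models. For arbitrary $g$, identification of a constant effect in one design implies identification in almost all large square designs. This covers every finite ReLU network, with no completeness or factor-strength condition. Finally, if treatments are assigned independently with probabilities in $(0,1)$ that are continuous in confounders ranging over connected spaces, an exactly valid design-based contrast without mismatches exists if and only if assignment follows a two-way logit model.

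**Keywords:** difference-in-differences, factor models, functional differencing, identification, matching, unobserved confounding

## 1 Introduction

Researchers collect panel data in the hope of removing confounders that belong to units and confounders that belong to periods. Imai and Kim (2021) represent the two-way fixed effects (2FE) regression as a matching estimator. They show that it compares observations of the same treatment status, and that their reweighting does not generally remove these mismatches. They conclude that simultaneous adjustment rests on additivity. Their analysis concerns weighted linear regressions, so it leaves open whether additivity is a requirement of the estimator or of the problem.

We answer this question for all methods, allowing the two confounders to have any dimension and to interact through a function $g$. The panel has an arbitrary fixed size, and observations are independent given the confounders. Table 1 shows that the answer depends on the goal.

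| Goal | Necessary and sufficient form | Regularity |
|---|---|---|
| Average effect on the treated (Theorem 1) | $g=a(u)+b(v)$ | continuous |
| Contrast whose weights never all vanish (Theorem 2) | $L(g)=a(u)+b(v)$, with $1/L'$ at most quadratic | continuous |
| Constant effect (Theorem 3) | $g$ is a ratio of two factor models | analytic |
| Design-based contrast without mismatches (Theorem 4) | assignment is two-way logit | continuous |

*Table 1. Forms under which each goal can be attained in some panel of fixed size. The confounders range over connected spaces.*

The first row confirms the thesis of Imai and Kim for every estimator. The other rows mark its limits. The third row rests on a new identification argument: the effect is the only root of high multiplicity of a polynomial whose coefficients are moments of the data. The same class of models is decisive when the number of periods is fixed and the number of units grows.

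Recent work handles general smooth $g$ by sending both dimensions of the panel to infinity (Athey and Imbens 2025; Deaner, Hsiang, and Zeleneev 2026; Freeman and Kristensen 2026). In panels of fixed size, two-way effects have been eliminated from logit and multiplicative models (Rasch 1960; Charbonneau 2017; Jochmans 2017; Dano, Honoré, and Weidner 2025). Functional differencing (Bonhomme 2012; Bonhomme and Dano 2023) describes the moment conditions of a given model, but it guarantees neither their existence nor identification. The closest converse is due to Chamberlain (2010), who singles out the logit among two-period binary models with a scalar unit effect. Davezies, D'Haultfœuille, and Mugnier (2023) show that longer panels admit other links. Our classifications hold across all panel sizes and assume no index structure.

## 2 The Nonseparable Two-way Model

There are $N$ units and $T$ periods. We call the binary treatment matrix $X$ the *design*, and we condition on it until Section 5. The observed outcome is $Y_{it}=Y_{it}(X_{it})$. The unobserved confounders are $U=(U_1,\dots,U_N)\in\mathcal U^N$ and $V=(V_1,\dots,V_T)\in\mathcal V^T$.

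**Assumption 1 (Two-way Confounding).** *Given $(U,V)$, the pairs $(Y_{it}(0),Y_{it}(1))$ are independent across cells $(i,t)$, and*
$$\mathbb E\{Y_{it}(0)\mid U,V\}=g(U_i,V_t).\tag{1}$$
*The potential outcomes have finite moments of all orders.*

The distribution of $(U,V)$ given $X$ is unrestricted, and so are the shapes and variances of the errors. Let $\tau_{it}=\mathbb E\{Y_{it}(1)-Y_{it}(0)\mid U,V\}$. For $X\ne0$, the average treatment effect on the treated (ATT) is $\mathbb E(\sum X_{it}\tau_{it})/\sum X_{it}$. The effect is *constant* if every $\tau_{it}$ equals one nonrandom number $\tau$.

A parameter is *identified* in a design if any two populations that satisfy the model and give the same distribution of $Y$ agree on its value. Thus identification must hold for every distribution of the confounders. The distribution of $Y$ is what independent replications of the panel would reveal. Section 4.3 treats the other common scheme, in which only units are sampled. All impossibility results allow the researcher to know $g$.

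**Assumption 2 (Continuity).** *The spaces $\mathcal U$ and $\mathcal V$ are connected topological spaces, and $g$ is continuous.*

We call $g$ *analytic* if it is real analytic and $\mathcal U,\mathcal V$ are connected open subsets of Euclidean spaces. We call $g$ *additive* if $g(u,v)=a(u)+b(v)$. It is a *factor model* of rank at most $r$ if $g(u,v)=\sum_{j=1}^r a_j(u)b_j(v)$.

## 3 Adjustment with Heterogeneous Effects

### 3.1 Identities and Matching Rules

A *configuration* is a value of $(U,V)$, and $G=(g(u_i,v_t))$ is its matrix of means. A polynomial in the cells is *multiaffine* if it has degree at most one in each cell. For such a polynomial, Assumption 1 gives
$$\mathbb E\{\Psi(Y)\mid U,V\}=\Psi\big((G_{it}+X_{it}\tau_{it})_{i,t}\big).\tag{2}$$
An *identity* of $g$ is a nonzero multiaffine $\Psi$, on a panel of some size, such that $\Psi(G)=0$ at every configuration. For example, an additive $g$ has the identity $y_{11}-y_{12}-y_{21}+y_{22}$. A duality argument in the style of Chamberlain (2010) shows that no method can do without identities.

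**Lemma 1 (Identification Requires an Identity).** *Fix a design and impose Assumption 1.*

*(a) If the ATT is identified, then $g$ has an identity $\sum X_{it}y_{it}-P(y)$ in which $P$ involves only control cells.*

*(b) If $g$ has no identity of size $N\times T$, then every sufficiently small constant effect is observationally equivalent to a zero effect in some population.*

Proofs for this section are collected in Appendix A.

For a cell $e=(i,t)$, Imai and Kim split the rest of the panel into a within-unit matched set, a within-time matched set, and an adjustment set. The same split reduces an identity of any size to four variables. Give unit $i$ the confounder $u$ and all other units $u'$. Give period $t$ the confounder $v$ and all other periods $v'$. The means on the cell and on the three sets are then
$$w=g(u,v),\qquad x=g(u,v'),\qquad y=g(u',v),\qquad z=g(u',v').$$
Since $\Psi$ is affine in cell $e$, the identity becomes
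$$A(x,y,z)\,w=B(x,y,z)\quad\text{for all }u,u',v,v',\tag{3}$$
where $A$ and $B$ are real polynomials. We call any pair $(A,B)$ satisfying Equation (3) a *matching rule*. It is *regular at* $s\in\mathbb C$ if $A(s,s,s)\ne0$. For the rule just constructed, $A(s,s,s)$ is the derivative $\partial_e\Psi$ evaluated at the constant matrix with entries $s$.

Given $Q(s)=c_0+c_1s+c_2s^2$, define
$$\begin{aligned}A_Q(x,y,z)&=Q(z)-c_2(x-z)(y-z),\\ H_Q(w,x,y,z)&=A_Q\cdot(w-z)-Q(z)(x+y-2z)-Q'(z)(x-z)(y-z),\end{aligned}\tag{4}$$
and write $H_Q=A_Qw-B_Q$. Expanding shows that $H_Q$, and hence $A_Q$, is multiaffine:
$$H_Q=c_0(w-x-y+z)+c_1(wz-xy)+c_2\{wz(x+y)-xy(w+z)\}.\tag{5}$$
We say that $g$ *has the quadratic link $Q$* if $Q$ is positive on the range of $g$ and $L\circ g$ is additive, where $L'=1/Q$.

**Proposition 1 (Rigidity of Matching Rules).** *Let $g$ satisfy Assumption 2 and depend on both arguments. Suppose that at each value of $g$ some matching rule is regular. Then $g$ has a quadratic link $Q$. Moreover, every matching rule satisfies $AB_Q=BA_Q$, and no matching rule is regular at a complex root of $Q$.*

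The algebraic law that appears in the proof is known from the classification of rational formal groups (Coleman and McGuinness 1991). Mikhailichenko (1972) classifies related smooth relations among noiseless two-way arrays.

### 3.2 The Necessity of Additivity

**Theorem 1 (The ATT Requires Additivity).** *Under Assumptions 1 and 2, the ATT is identified in some design, of some size, if and only if $g$ is additive.*

Therefore no nonlinear estimator, treatment pattern, or finite number of comparison observations can replace additivity. The conclusion covers logit, exponential, and interactive models even when their form is known.

The proof considers configurations in which several units share a confounder, but the failure does not require such ties to occur. If $g$ is bounded, the two indistinguishable populations can be built from arbitrarily small reweightings of any confounder distribution with full support.

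### 3.3 The Quadratic Difference-in-Differences Contrast

A researcher may accept a weighted average of effects. Call a statistic $H(Y)$ a *contrast* if there are functions $\omega_{it}$, one for each treated cell, such that
$$\mathbb E\{H(Y)\mid U,V\}=\sum_{X_{it}=1}\omega_{it}(U,V)\,\tau_{it}$$
in every population satisfying Assumption 1. The contrast is *nondegenerate* if there is no configuration at which all its weights are zero. Negative weights are permitted.

A *rectangle* consists of a treated cell $(i,t)$ and three control cells $(i,t')$, $(i',t)$, and $(i',t')$. The multi-period difference-in-differences estimator of Imai and Kim averages over rectangles with $t'=t-1$.

**Theorem 2 (Nondegenerate Contrasts).** *Under Assumptions 1 and 2, some design admits a nondegenerate contrast if and only if $g$ has a quadratic link $Q$. In that case, for any nonempty collection of rectangles in any design,*
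$$\frac{\mathbb E\sum H_Q(Y_{it},Y_{it'},Y_{i't},Y_{i't'})}{\mathbb E\sum A_Q(Y_{it'},Y_{i't},Y_{i't'})}=\frac{\mathbb E\sum A_Q(G_{it'},G_{i't},G_{i't'})\,\tau_{it}}{\mathbb E\sum A_Q(G_{it'},G_{i't},G_{i't'})},\tag{6}$$
*where the sums run over the rectangles. Every weight on the right is strictly positive.*

Up to affine changes, the possibilities for $Q$ are $1$, $s$, $s(1-s)$, $s(1+s)$, $s^2$, and $1+s^2$. These are the six variance functions of Morris (1982), although we have not assumed an exponential family. The first gives ordinary difference-in-differences. The next two give the cross-products that underlie Jochmans (2017) and Charbonneau (2017).

Outside this family, the proof shows that every contrast loses all its weights at some configuration with identical units and identical periods. Factor models illustrate the point. Suppose $g$ has rank $r$. Take a treated cell $(i,t)$, two disjoint sets $I_1,I_2$ of $r$ other units, and two disjoint sets $J_1,J_2$ of $r$ other periods. Suppose all the other cells involved are controls. Then
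$$\det Y_{\{i\}\cup I_1,\{t\}\cup J_1}\ \det Y_{I_1J_2}\ \det Y_{I_2J_1}\ \det Y_{I_2J_2},$$
with $i$ and $t$ listed first, is a contrast with weight $(\det a_{I_1}\det a_{I_2}\det b_{J_1}\det b_{J_2})^2$. Here $a_I$ and $b_J$ stack the loadings and factors. This weight is never negative, but it vanishes when a factor disappears.

## 4 Adjustment with a Constant Effect

### 4.1 Identification by a Multiple Root

Vanishing weights suggest that identification beyond Theorem 2 needs a rank condition on the confounder distribution. For a constant effect, it does not.

Consider a factor model of rank $r$ and a nonsingular design of size $2r+1$. By Equation (2),
$$\mathbb E\det(Y-sX)=\mathbb E\det\{G+(\tau-s)X\}.$$
This polynomial in $s$ has degree $2r+1$ and is divisible by $(s-\tau)^{r+1}$. Whatever its other roots are, none can have multiplicity $r+1$. So $\tau$ is identified in every population.

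To extend this argument, let $h$ be the dimension of the space of functions of the configuration spanned by the $2^{NT}$ products $G_S=\prod_{e\in S}G_e$.

**Proposition 2 (The Effect as a Multiple Root).** *Impose Assumption 1 and a constant effect, and let $k=\lfloor2\log(4h)\rfloor+1$. For all but at most $\sum_{j<4k}\binom{NT}{j}$ designs $X$, there is a multiaffine $\Psi$ such that, in every population,*
$$\phi(s)=\mathbb E\,\Psi(Y-sX)\tag{7}$$
*is a nonzero polynomial of degree less than $2k$, and $\tau$ is its unique root of multiplicity at least $k$.*

Appendix B proves the results of this section. Dimension counts have been used to find moment conditions in logit models (Dobronyi, Gu, and Kim 2021; Dano, Honoré, and Weidner 2025). To pass from moment conditions to global identification, we borrow interpolation with multiplicities from coding theory (Guruswami and Sudan 1999).

The leading coefficient of $\phi$ is a known constant. Given independent replications, the median of the real parts of the roots of its sample analogue is therefore consistent for $\tau$.

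### 4.2 Equivalence to a Ratio of Factor Models

Call $g$ a *ratio of order $r$* if $qg=p$ for factor models $p,q$ of rank at most $r$, where $q$ is nowhere zero. When $g$ is analytic, we also allow any analytic $q$ that is not identically zero.

**Theorem 3 (Identification of a Constant Effect).** *Impose Assumption 1 and a constant effect. For any $g$, the following are equivalent.*

*(a) The effect is identified in some design.*

*(b) The function $g$ has an identity.*

*(c) For some $\epsilon>0$ and all large $n$, the effect is identified in all but at most $\exp(n^{2-\epsilon})$ of the $2^{n^2}$ designs with $N=T=n$.*

*If $g$ is analytic, these statements are also equivalent to:*

*(d) The function $g$ is a ratio of some finite order.*

*For any ratio of order $r$ and any $n\ge500r$, the effect is identified in all but a fraction $e^{-n^2/100}$ of the $n\times n$ designs, by a formula that depends only on $r$ and $X$.*

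The researcher thus needs to know only a bound on the order. The constant 500 is crude, but a size proportional to $r$ is necessary, because every matrix has rank at most $r$ when $n\le r$.

**Corollary 1 (Examples).** *Statements (a)–(c) hold if the confounders are finite-dimensional and $g$ is piecewise rational. This means that, on each region determined by the signs of finitely many fixed polynomials, $g$ is a ratio of polynomials with nonvanishing denominator. The statements fail on $\mathbb R^2$ for the two-way probit mean $\Phi(u+v)$ and for the interactive logit mean $e^{uv}/(1+e^{uv})$.*

Piecewise rational functions include regression trees, splines, and ReLU networks of any fixed architecture. Unknown coefficients can be appended to $u$. Smoothness is therefore neither necessary nor sufficient for adjustment. In all these examples the effect is constant on the scale of the outcome, as defined in Section 2.

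Theorem 3 is most useful when units move in and out of treatment, the case that Imai and Kim emphasize. Staggered designs are few enough that they may be exceptional. They still allow identification under a checkable condition. Take an identity $\Psi$ involving as few cells as possible, and let $e$ be one of those cells. Then $\partial_e\Psi(G)$ is not identically zero. On a submatrix in which only $e$ is treated, $\mathbb E\Psi(Y)=\tau\,\mathbb E\partial_e\Psi(Y)$. This determines $\tau$ whenever the last expectation is nonzero.

### 4.3 Serial Dependence and Short Panels

Arbitrary serial dependence reduces the class of ratios to the class of factor models.

**Proposition 3 (Serial Dependence).** *Weaken Assumption 1 to require conditional independence only across units. Then a constant effect is identified in some design if and only if $g$ is a factor model. If $g$ has rank $r$, every design of rank greater than $2r$ identifies it.*

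The rank condition on the design is related to that of Moon and Weidner (2015).

Next, fix $T$ and $v=(v_1,\dots,v_T)$, and sample units independently. Each unit satisfies Assumption 1 given its treatment history. The researcher learns the joint distribution of a unit's history and outcomes.

**Proposition 4 (Short Panels).** *Let $g$ be analytic, and fix a distribution of histories under which treatment occurs.*

*(a) If $g$ is not a ratio, then for every $T$ and almost every $v$, a constant effect is not identified even when $v$ is known. If $g$ is a ratio of order $r$, $T\ge500r$, and all histories have positive probability, it is identified without knowledge of $v$ or $g$.*

*(b) If $g$ is not a factor model, then for every $T$ and almost every $v$, the ATT is not identified even when $v$ is known. If $g$ has rank $r$, $g$ and $v$ are known, and each history has at least $r$ control periods, it is identified for almost every $v$.*

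Having infinitely many units share the same periods thus leaves the class for a constant effect unchanged. For the ATT, it can enlarge the class from additive models to factor models, and no further. Imbens, Kallus, and Mao (2021) give conditions for identification in factor models when the factors are unknown.

## 5 Design-based Adjustment

We now let the potential outcomes be arbitrary fixed numbers and place the two-way structure on assignment.

**Assumption 3 (Two-way Assignment).** *Given the confounders, the $X_{it}$ are independent with $\Pr(X_{it}=1)=\pi(u_i,v_t)\in(0,1)$. The function $\pi$ satisfies Assumption 2.*

Consider statistics $\sum W_{it}(X)Y_{it}$. They include every weighted 2FE, matching, or difference-in-differences estimator whose weights depend only on $X$. Call the weights *valid* if the statistic has mean zero whenever all effects are zero, for all outcomes and configurations. Equivalently, $\mathbb EW_{it}=0$ for every cell and configuration. The mean of a valid statistic is $\sum\omega_{it}\tau_{it}$, where $\omega_{it}=\mathbb E(W_{it}X_{it})$.

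Call the weights *mismatch-free* if $W_{it}\ge0$ when $X_{it}=1$ and $W_{it}\le0$ when $X_{it}=0$. A matching estimator that averages only observations of the opposite status, with no adjustment set, has this property.

**Theorem 4 (Design-based Contrasts).** *Under Assumption 3, the following hold, where existence refers to some panel size.*

*(a) Nonzero valid weights exist if and only if $\pi$ has an identity. For analytic $\pi$, this means that $\pi$ is a ratio.*

*(b) Valid weights whose $\omega_{it}$ never all vanish exist if and only if $\pi$ has a quadratic link.*

*(c) Nonzero, valid, mismatch-free weights exist if and only if $\log\{\pi/(1-\pi)\}$ is additive.*

Appendix C contains the proof. Part (c) answers, for exactly valid design-based contrasts, the question of Imai and Kim about removing both the mismatches and the adjustment set. Under logit assignment, one can use the $2\times2$ subpanels in which $(i,t)$ and $(i',t')$ are treated and the other two cells are not. Each contributes
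$$(Y_{it}-Y_{it'})+(Y_{i't'}-Y_{i't}),$$
a sum of two within-unit comparisons between treated and control observations.

This construction is the conditioning device of Rasch (1960), and Arkhangelsky and Imbens (2022) use related weights. The contribution of part (c) is the converse. Unlike characterizations of the Rasch model through sufficiency (Andersen 1977), it assumes neither a sufficient statistic nor scalar confounders.

## 6 Concluding Remarks

In a panel of fixed size, with continuous $g$ on connected spaces, the ATT requires additivity whatever estimator is used. A positively weighted average extends the class to the six quadratic links. A constant effect extends it much further, and for analytic means the boundary is the class of ratios of factor models. Exact design-based matching does not avoid functional form, since it requires additive log odds of treatment.

These are results about identification. The polynomial in Proposition 2 comes from a large linear system, and we make no claim that the resulting estimator is efficient or easy to compute. We have not determined which individual designs are exceptional in Theorem 3. It also remains open whether every ratio model admits a nonzero contrast with nonnegative weights, as factor models do.

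## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Let $m(\mu)$ be the vector of all products $\mu_S=\prod_{e\in S}\mu_e$, including $\mu_\emptyset=1$. Suppose outcomes are conditionally independent, take the values $\pm M$, and have conditional means $\mu$. Each outcome pattern then has conditional probability $\prod_e(1\pm\mu_e/M)/2$. Hence the distribution of the outcomes depends only on $\mathbb E\,m(\mu)$. We take $M$ larger than the absolute values of all means used below.

(a) Suppose $f=\sum X_eG_e$ is not in the span of the products $G_S$ over sets $S$ of control cells. Point evaluations span the dual of any finite-dimensional function space. So there is a finitely supported signed measure on configurations that annihilates these $G_S$ but not $f$. Its total mass is zero. Its normalized positive and negative parts are distributions with equal $\mathbb EG_S$ and different $\mathbb Ef$. Let $Y_e(0)$ take the values $\pm M$, and let $Y_e(1)=0$. The two populations have the same observed distribution and different ATTs.

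For the remark after Theorem 1, let $g$ be bounded and continuous, and let $P$ have full support. The residual $\rho$ of $f$ from the span of these $G_S$ in $L^2(P)$ is bounded and nonzero. The distributions $(1\pm\epsilon\rho)\,dP$ then serve the same purpose.

(b) If there is no identity, there are $2^{NT}$ configurations whose vectors $m(G^j)$ form a basis. Write
$$2^{-NT}\sum_jm(G^j+\tau X)=\sum_j\lambda_j(\tau)\,m(G^j).$$
The $\lambda_j$ are continuous, sum to one, and equal $2^{-NT}$ at $\tau=0$. They are therefore probabilities for small $\tau$. With observed outcomes $\pm M$, the left side describes a population with effect $\tau$. The right side describes an observationally equivalent population with effect zero. ∎

**Lemma 2.** *Let $Q>0$ on an open interval containing $w,x,y,z$, and let $L'=1/Q$. If $L(w)+L(z)=L(x)+L(y)$, then $H_Q(w,x,y,z)=0$ and $A_Q(x,y,z)>0$.*

**Proof.** By Equation (4), we may translate the variables and rescale $Q$ so that $z=0$, $Q(0)=1$, and $L(0)=0$. For $\xi$ between $0$ and $x$, the number $L(\xi)+L(y)$ lies between $L(y)$ and $L(w)$. So $\psi(\xi)=L^{-1}\{L(\xi)+L(y)\}$ is defined, and it solves $\psi'=Q(\psi)/Q(\xi)$ with $\psi(0)=y$. Put
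$$F(\xi,y)=\frac{\xi+y+c_1\xi y}{1-c_2\xi y}.\tag{8}$$
Direct calculation gives
$$\partial_\xi F=\frac{Q(y)}{(1-c_2\xi y)^2},\qquad Q(F)=\frac{Q(\xi)Q(y)}{(1-c_2\xi y)^2}.$$
Thus $F$ solves the same initial value problem, and $F=\psi$ up to the first zero of the denominator. There is no such zero on the segment, since $Q(\psi)$ is bounded there and $Q(\xi)Q(y)$ is bounded away from zero. Taking $\xi=x$ proves both claims. ∎

**Proof of Proposition 1.** *Step 1: the local form.* Choose $u_0,v_0$ so that $g(\cdot,v_0)$ and $g(u_0,\cdot)$ are nonconstant. Subtract a constant so that $g(u_0,v_0)=0$. Take a rule regular at $0$, and set $R=B/A$ and $F(x,y)=R(x,y,0)$.

By connectedness, the ranges of the two sections contain nondegenerate intervals $I$ and $J$ that include $0$. We take these intervals to be short. If $x=g(u,v_0)\in I$ and $y=g(u_0,v)\in J$, then $g(u,v)=F(x,y)$. In particular, $F(x,0)=x$ and $F(0,y)=y$.

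Exchanging $v$ and $v_0$ in Equation (3) gives $R(F(x,y),0,y)=x$. Degrees of rational functions multiply under composition, so $F(\cdot,y)$ has degree one for each $y\in J$. Exchanging $u$ and $u_0$ shows the same for $F(x,\cdot)$.

Write $F=B_0/A_0$ in lowest terms, with $A_0(0,0)=1$. By Gauss's lemma and Bézout's identity in $\mathbb R(y)[x]$, the polynomials $A_0(\cdot,y)$ and $B_0(\cdot,y)$ remain coprime and keep their degrees for all but finitely many $y$. So $A_0$ and $B_0$ are affine in $x$, and likewise in $y$. The equations $B_0(x,0)=xA_0(x,0)$ and $B_0(0,y)=yA_0(0,y)$ now force $F$ to have the form (8). Define $Q(s)=1+c_1s+c_2s^2$ accordingly, with $L(0)=0$.

*Step 2: all rules agree.* By Lemma 2, $L(F(x,y))=L(x)+L(y)$ for small $x,y$. Hence $L\circ g=a+b$ on a product subset of $\mathcal U\times\mathcal V$ on which $a$ and $b$ fill nondegenerate intervals. The triples $(x,y,z)$ arising from this subset contain an open set of $\mathbb R^3$. On these triples $w=B_Q/A_Q$, again by Lemma 2. Every rule therefore satisfies $AB_Q=BA_Q$ as a polynomial identity.

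*Step 3: roots of $Q$.* Suppose a rule is regular at $s\in\mathbb C$ and $Q(s)=0$. Its ratio $R=B/A$ is analytic near $(s,s,s)$, and Step 2 gives
$$A_Q\cdot(R-z)=Q(z)(x+y-2z)+Q'(z)(x-z)(y-z).$$
Setting $y=z$ and cancelling $Q(z)$ gives $R(x,z,z)=x$. Setting $z=s$ instead and cancelling $(x-s)(y-s)$ gives $-c_2\{R(x,y,s)-s\}=Q'(s)$. At $y=s$, these equations imply $-c_2(x-s)=Q'(s)$ for all $x$ near $s$. Then $c_2=Q'(s)=Q(s)=0$, which contradicts $Q(0)=1$.

*Step 4: the global form.* The range of $g$ is an interval containing $0$. By Step 3, $Q$ is positive on it, so $\tilde g=L\circ g$ is defined everywhere. At any point of $\mathcal U\times\mathcal V$, choose a rule regular at the value of $g$. Step 2 and Lemma 2 show that $\tilde g$ is additive on a product neighborhood of that point.

Fix $u$, and call $v$ and $v'$ equivalent if $\tilde g(\cdot,v)-\tilde g(\cdot,v')$ is constant near $u$. The equivalence classes are open, so there is only one. Each such difference is therefore locally constant on $\mathcal U$, and hence constant. Thus $\tilde g$ is additive. ∎

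A function of only one argument is additive under every link. In applying Proposition 1, we may therefore assume dependence on both arguments.

**Proof of Theorem 1.** If the ATT is identified, Lemma 1(a) yields, at any treated cell, a rule with $A\equiv1$. This rule is regular everywhere. By Proposition 1, $g$ has a quadratic link with no complex root. So $Q$ is constant and $g$ is additive. Conversely, under additivity, difference-in-differences identifies the ATT in a $2\times2$ design with one treated cell. ∎

**Proof of Theorem 2.** Sufficiency and Equation (6) follow from Equation (2) and Lemma 2.

For necessity, let $H$ be a nondegenerate contrast. Let $\Psi$ be the multiaffine polynomial that agrees with $H$ on $\{0,1\}^{NT}$. Fix a configuration and any effects $\tau_e$, and put $\mu_e=G_e+X_e\tau_e$. Under every product of finitely supported distributions with means $\mu_e$, the integral of $H$ is $\sum_{X_e=1}\omega_e\tau_e$.

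The signed measure $\nu_e=(1-\mu_e)\delta_0+\mu_e\delta_1$ is an affine combination of two such distributions. To see this, take $P_e$ with mean $\mu_e$ and positive mass at $0$ and $1$, and use $P_e$ and $P_e+\epsilon(\nu_e-P_e)$ for small $\epsilon$. Integrals against product measures are multilinear, so
$$\Psi(\mu)=\int H\,d\textstyle\bigotimes_e\nu_e=\displaystyle\sum_{X_e=1}\omega_e\tau_e.$$
Thus $\Psi(G)=0$, and $\partial_e\Psi(G)=\omega_e$ for treated $e$. Given a value $s$ of $g$, choose a configuration for which all entries of $G$ equal $s$. Some $\omega_e$ is nonzero there, so the rule at that cell is regular at $s$. Proposition 1 completes the proof. ∎

## Appendix B. Proofs for Section 4

We use the lemma of Sauer (1972). If a family of binary vectors of length $m$ omits at least one pattern on every set of $d$ coordinates, then it has at most $\sum_{j<d}\binom mj$ members.

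**Proof of Proposition 2.** The claim is vacuous if $4k>NT$. Otherwise, fix any set $\Sigma$ of $4k$ cells. The multiaffine polynomials in these cells of degree less than $2k$ form a space of dimension
$$\sum_{j<2k}\binom{4k}{j}\ge\frac{2^{4k}}4.$$
Require every partial derivative of order less than $k$, including order zero, to vanish at every mean matrix $G$. Only derivatives in distinct cells matter. Each is multiaffine and so imposes at most $h$ linear constraints. By Hoeffding's inequality, the number of constraints is at most
$$h\sum_{j<k}\binom{4k}{j}\le h\,2^{4k}e^{-k/2}<\frac{2^{4k}}4.$$
A nonzero solution $\Psi$ therefore exists. Let $d<2k$ be its degree, and let $c\prod_{e\in S}y_e$ be one of its terms of degree $d$.

Consider any design that equals one on $S$ and zero on $\Sigma\setminus S$. For every $G$, the polynomial $\delta\mapsto\Psi(G+\delta X)$ has leading term $c\delta^d$. By Taylor's formula, it is divisible by $\delta^k$. Equation (2) gives $\phi(s)=\mathbb E\Psi\{G+(\tau-s)X\}$. So $\phi$ has degree $d$ and is divisible by $(s-\tau)^k$. Since $d<2k$, no other root has multiplicity $k$ or more.

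The designs for which the conclusion fails thus omit a pattern on every $\Sigma$. Sauer's lemma bounds their number. ∎

The next lemma shows that one identity forces $h$ to be small. Its counting step is an ordered analogue of a bound for hereditary graph classes (Alon et al. 2011).

**Lemma 3.** *If $g$ has an identity of size $N_0\times T_0$, then for $N=T=n$,*
$$\log h=O\big(n^{2-1/(2T_0+1)}\log n\big).$$

**Proof.** Number the cells row by row. Of two sets of cells, call larger the one that contains the last cell of their symmetric difference. Let $\Gamma$ be the largest set whose monomial occurs in the identity, viewed as a binary $N_0\times T_0$ matrix.

Suppose an $n\times n$ binary matrix $S$ has a submatrix equal to $\Gamma$, with rows and columns in their natural order. Place the identity on this submatrix, and multiply it by the cells of $S$ outside the submatrix. This expresses $G_S$ as a linear combination of products over smaller sets. By induction, $h$ is at most the number of matrices with no such submatrix.

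Take one of these matrices and a strip of $\ell\ge\max(2,T_0)$ columns. For each set $J$ of $T_0$ columns in the strip, scan the rows from the top. Mark the first row that agrees on $J$ with the first row of $\Gamma$, then the first later row that agrees with its second row, and so on. Each scan marks fewer than $N_0$ rows.

Altogether there are at most $N_0\ell^{T_0}$ marked rows, and at most that many runs of consecutive unmarked rows. Within a run, each $J$ omits the pattern that its scan is waiting for. By Sauer's lemma, the run has at most $\ell^{T_0}$ distinct rows. So the strip has at most $D=2N_0\ell^{2T_0}$ distinct rows, and there are at most $2^{\ell D}D^n$ possible strips. Covering the columns by $\lceil n/\ell\rceil$ strips gives
$$\log_2h\le\lceil n/\ell\rceil(\ell D+n\log_2D).$$
Take $\ell=\lfloor n^{1/(2T_0+1)}\rfloor$. ∎

Call $(v_1,\dots,v_T)$ *free* if the $2^T$ functions $u\mapsto\prod_{t\in S}g(u,v_t)$ are linearly independent. If a free $T$-tuple exists, then $g$ has no identity with $T$ columns. This is because products of linearly independent families in the separate variables $u_1,\dots,u_N$ are linearly independent.

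**Lemma 4.** *If $g$ is analytic and is not a ratio, then for every $T$, almost every $T$-tuple is free.*

**Proof.** Freeness of a tuple is witnessed by a nonzero determinant of evaluations at $2^T$ values of $u$. This determinant is analytic in the tuple, so it suffices to find one free tuple of each length. The empty tuple is free. Suppose that a free tuple, with products $f_1,\dots,f_d$, has no free extension by a further $v$. Then for each $v$, the vectors
$$\theta(u,v)=\big(f_1(u)g(u,v),\dots,f_d(u)g(u,v),-f_1(u),\dots,-f_d(u)\big),\qquad u\in\mathcal U,$$
span a proper subspace of $\mathbb R^{2d}$.

Let $\rho<2d$ be the largest dimension of these spans, attained at $v^*$. Choose $u_1,\dots,u_\rho$ and $\rho$ coordinates that give a nonzero minor at $v^*$. Add one more coordinate and the row $\theta(u,v)$. The enlarged minor is zero for all $u,v$. Expansion along the added row gives $\sum_j\gamma_j(v)\theta_j(u,v)=0$, where $\gamma$ is analytic and $\gamma(v^*)\ne0$.

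This equation reads $qg=p$, with $q=\sum_{j\le d}\gamma_jf_j$ and $p=\sum_{j\le d}\gamma_{d+j}f_j$. If $q\equiv0$, then $p\equiv0$, and independence of the $f_j$ forces $\gamma\equiv0$. So $q\not\equiv0$ and $g$ is a ratio, a contradiction. ∎

**Proof of Theorem 3.** Lemma 1(b) shows that (a) implies (b). Under (b), Proposition 2 and Lemma 3 bound the number of exceptional designs by
$$(n^2+1)^{4k}=\exp\big\{O\big(n^{2-1/(2T_0+1)}\log^2n\big)\big\}.$$
This gives (c), which implies (a). For analytic $g$, Lemma 4 shows that (b) implies (d).

It remains to prove the last statement, which also shows that (d) implies (a). Let $qg=p$ be a ratio of order $r$. Then
$$G_S\prod_eq_e=\prod_{e\in S}p_e\prod_{e\notin S}q_e.$$
The right side is a polynomial of degree $n$ in the $2r$ loadings of each unit, and of degree $n$ in the $2r$ factors of each period. Any linear relation among these formal polynomials holds among the $G_S$ wherever $\prod_eq_e\ne0$. In the analytic case this set is dense, so the relation holds everywhere. Therefore
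$$h\le\binom{n+2r}{2r}^{2n},\qquad\log h\le4nr\{1+\log(1+n/(2r))\}.$$
The relations do not depend on $g$. So the bound, and the proof of Proposition 2, apply to the mean matrices of all ratios of order $r$ together.

The function $\{1+\log(1+c/2)\}/c$ is decreasing. For $n\ge500r$, it follows that $\log h\le0.0523n^2$ and $4k\le8\log h+16\le0.42n^2$. By Hoeffding's inequality, the fraction of exceptional designs is at most $\exp\{-2(0.08)^2n^2\}\le e^{-n^2/100}$. ∎

**Proof of Corollary 1.** A family of $m\ge\ell$ polynomials of degree at most $d$ in $\ell$ real variables realizes at most $(Cdm/\ell)^\ell$ sign vectors, for an absolute constant $C$ (Pollack and Roy 1993). The regions of all $n^2$ cells are determined by $O(n^2)$ polynomials of bounded degree in $O(n)$ variables. So the configurations split into $\exp\{O(n\log n)\}$ classes.

Within each class, multiplying the $G_S$ by the product of all denominators gives polynomials of degree $O(n)$ in each of $O(n)$ variables. These span a space of dimension $\exp\{O(n\log n)\}$. Summing over classes gives $h<2^{n^2}$ for large $n$, so an identity exists.

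For the two negative examples, take $v_t=2^t$, so that the subset sums $\sigma_S=\sum_{t\in S}v_t$ are distinct. As $u\to-\infty$,
$$\log\prod_{t\in S}\Phi(u+v_t)=-|S|u^2/2-\sigma_Su+O(\log|u|).$$
The probit products have distinct orders of magnitude and are thus linearly independent. The logit products have the same span as the $2^T$ linearly independent functions $e^{\sigma_Su}/\prod_t(1+e^{uv_t})$. Both examples have free tuples of every length, and hence no identity. ∎

**Proof of Proposition 3.** A determinant is linear in each row. The argument at the start of Section 4.1 therefore needs only independence across units. It applies to any nonsingular submatrix of $X$ of size $2r+1$.

Conversely, suppose $g$ is not a factor model, and fix a design. The functions $g(\cdot,v)$ span an infinite-dimensional space. Choose $v_1,\dots,v_T$ so that $1,g(\cdot,v_1),\dots,g(\cdot,v_T)$ are linearly independent. Then some $T+1$ values of $u$ have affinely independent mean vectors. For small $\tau$, their centroid shifted by $\tau$ times any row of $X$ stays in their convex hull.

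Each unit can therefore have the same mean outcome vector under effect $\tau$ and under effect zero. Let its outcome vector take values at the vertices of a large fixed simplex, so that the mean determines the distribution. Drawing units independently gives two observationally equivalent populations. ∎

**Proof of Proposition 4.** The proof of Lemma 1 applies unchanged to a single row with $v$ fixed.

(a) If $g$ is not a ratio, almost every $v$ is free by Lemma 4. Apply Lemma 1(b) to each of the finitely many histories with a common small $\tau$. For the converse, choose a $T\times T$ design given by the last statement of Theorem 3. Independent units drawn conditionally on having its rows as their histories form a panel that satisfies Assumption 1 and has a known distribution.

(b) Fix a history with a treated period $t$. Consider the set of $v$ for which the sum of $g(\cdot,v_s)$ over treated periods $s$ lies in the span of the products over control periods. This set is Borel, since it is defined by the equality of two lower semicontinuous dimensions.

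Suppose it has positive measure. By Fubini's theorem, we can fix all coordinates except $v_t$ so that $g(\cdot,v_t)$ lies in one space of finite dimension $d$ for a set of $v_t$ of positive measure. By analyticity, all determinants $\det(g(u_i,v_j))$ of size $d+1$ then vanish. So $g$ is a factor model. If $g$ is not a factor model, the set is therefore null. Lemma 1(a), applied to this history with all others unchanged, gives nonidentification.

If $g$ has rank $r$, some determinant of size $r$ is nonzero. For almost every $v$, the functions $g(\cdot,v_s)$ from any $r$ control periods then span all the others. Each mean counterfactual is a known linear combination of mean control outcomes with the same history. ∎

## Appendix C. Proof of Theorem 4

(a) Every function $W_e$ on $\{0,1\}^{NT}$ is a unique multiaffine polynomial. Its expectation is that polynomial evaluated at $\Pi=(\pi(u_i,v_t))$. So the nonzero functions with mean zero at all configurations are exactly the identities of $\pi$. The analytic case follows from the equivalence of (b) and (d) in Theorem 3.

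(b) Validity gives
$$\omega_e=\operatorname{Cov}(W_e,X_e)=\Pi_e(1-\Pi_e)\,\partial_eW_e(\Pi).$$
If these weights never all vanish, constant configurations give a regular rule at each value of $\pi$, and Proposition 1 applies. Conversely, for $N,T\ge2$, set
$$W_{it}=\sum_{i'\ne i}\sum_{t'\ne t}H_Q(X_{it},X_{it'},X_{i't},X_{i't'}).\tag{9}$$
By Lemma 2, these weights are valid and every $\omega_{it}$ is positive.

(c) For $Q(s)=s(1-s)$, Equation (5) becomes
$$H_Q=wz(1-x)(1-y)-(1-w)(1-z)xy.$$
The weights in Equation (9) are then mismatch-free, which proves sufficiency.

For necessity, choose $e$ with $W_e\not\equiv0$, and let $o=\pi/(1-\pi)$. Dividing $\mathbb EW_e=0$ by $\prod_f(1-\Pi_f)$ gives $o_eP_1=P_0$, where $P_0$ and $P_1$ are polynomials in the odds of the other cells. Their coefficients are nonnegative because the weights are mismatch-free. At least one of them is nonzero. Since the odds are positive, both are nonzero.

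The reduction of Section 3.1 now gives a matching rule for $o$ in which $A$ and $B$ are positive on $(0,\infty)^3$. By Proposition 1, $o$ has a quadratic link $Q$ that is positive on all of $(0,\infty)$. Put $R=B/A$. Proposition 1 and Lemma 2 give
$$L\{R(x,y,z)\}=L(x)+L(y)-L(z)$$
near the diagonal. Both sides are analytic on $(0,\infty)^3$, so the equation holds throughout that set.

The range of $L$ on $(0,\infty)$ is thus a nondegenerate interval closed under $(a,b,c)\mapsto a+b-c$. It must be $\mathbb R$. Hence $\int ds/Q(s)$ diverges at zero and at infinity. The first divergence forces $c_0=0$, and the second forces $c_2=0$. So $L$ is an affine function of the logarithm, and $\log o$ is additive. ∎
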